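# State Evolution for Inference in Deep Networks via Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandit, Sahraee, Fletcher and Rangan described the high-dimensional behavior of multi-layer vector approximate message passing (ML-VAMP), including its MAP version, by a scalar state evolution. Their proof rests on conditioning Haar matrices on the history of the algorithm. This work gives a short proof that samples the state evolution first and builds the matrices afterwards. It uses at most one reflection per matrix multiplication, from the last multiplication to the first. No conditional Haar law, projection onto past iterates or inverse Gram matrix is needed. The published statement omits a term that can be nonzero, and needs slightly more regularity than it assumes. We show this by examples and prove the corrected statement with almost sure convergence.

## I. Introduction

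Let a signal pass through a stochastic network with an even number $L$ of layers,
$$
\begin{aligned}
z^0_\ell&=\mathbf W_\ell z^0_{\ell-1}+b_\ell+\xi_\ell, && \ell=1,3,\dots,L-1,\\
z^0_\ell&=\phi_\ell(z^0_{\ell-1},\xi_\ell), && \ell=2,4,\dots,L.
\end{aligned}\tag{1}
$$
Here $z^0_\ell\in\mathbb R^{N_\ell}$, the $\xi_\ell$ are noise vectors, and the activations $\phi_\ell$ act componentwise. Knowing the network and $y=z^0_L$, one wishes to recover $z^0_0,\dots,z^0_{L-1}$. This is the task in inverse problems with deep generative priors.

ML-VAMP is an iterative method for this task. The main result of Pandit, Sahraee, Fletcher and Rangan [1, Theorem 2; complete form in Theorem 3] says that, for large rotationally invariant weights, its iterates obey a scalar recursion, the *state evolution* (SE).

The proof in [1] is a reduction to the general recursion of Fletcher and Rangan [2]; see also [3]. That analysis uses the conditioning technique of Bolthausen [4] and Bayati and Montanari [5], adapted to Haar matrices in [6], [7]. At each multiplication, one finds the law of the matrix given all earlier products. One then takes limits of inverse Gram matrices and proves that the remainder is asymptotically Gaussian. The same technique underlies [8], [9].

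Other approaches are known. Lu's Householder Dice [10] generates a Haar matrix forward in time, on a shrinking sequence of subspaces. Çakmak et al. [11] derive an SE from a version of it, using Gram–Schmidt frames and the Haar conditioning lemma. Gorini et al. [12] give a diagrammatic treatment. For Gaussian matrices, Reeves [13] couples the whole trajectory to an ideal process, through a forward Gram–Schmidt construction, and then uses Lipschitz stability. Both [11] and [13] obtain finite-sample bounds, which we do not pursue.

This work keeps Reeves's division into coupling and stability, but constructs the coupling *backward in time*. We start from a Haar matrix independent of the ideal process. We reflect it so that it performs the last multiplication correctly, then the one before, and so on. In this order there are no earlier constraints to condition on, and each intermediate matrix is exactly Haar on the full orthogonal group. The later multiplications survive each reflection because the SE preserves inner products. The invariance argument for a single reflection is known [14], [10, Lemma 1]. To our knowledge, its use in reverse order to prove an SE is new.

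The remaining ingredients are a law of large numbers for independent rows and one-dimensional Gaussian integration by parts. All layers and both passes are handled by the same step, and singular covariances are allowed. No result about message passing is invoked.

The statement of [1] is false as printed. Its reverse errors can contain a multiple of the true signal, which its SE omits. Such a term is known for generalized linear models [15], [9]. We include it, and recover the formulas of [1] exactly when it vanishes. Section V shows that this term, and our added regularity conditions, cannot be dropped. The separate result of [1] on ADMM is not considered here.

## II. ML-VAMP with General Estimation Functions

Given initial messages $r^-_{0\ell}$, iteration $k=0,1,\dots$ makes a forward pass over $\ell=0,\dots,L-1$,
$$
\hat z^+_{k\ell}=g^+_{k\ell}(r^+_{k,\ell-1},r^-_{k\ell}),\qquad
r^+_{k\ell}=\frac{\hat z^+_{k\ell}-\alpha^+_{k\ell}r^-_{k\ell}}{1-\alpha^+_{k\ell}},\tag{2}
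$$
and then a reverse pass over $\ell=L-1,\dots,0$,
$$
\hat z^-_{k\ell}=g^-_{k,\ell+1}(r^+_{k\ell},r^-_{k+1,\ell+1}),\qquad
r^-_{k+1,\ell}=\frac{\hat z^-_{k\ell}-\alpha^-_{k\ell}r^+_{k\ell}}{1-\alpha^-_{k\ell}}.\tag{3}
$$
At the ends, $r^+_{k,-1}=0$ and $r^-_{kL}=y$. The coefficient $\alpha^+_{k\ell}$ is the normalized trace of the Jacobian of $g^+_{k\ell}$ in its second argument. The coefficient $\alpha^-_{k\ell}$ is that of $g^-_{k,\ell+1}$ in its first. If a denominator vanishes, the message may be set to zero.

As in [1], the parameters of the estimation functions are deterministic, and we absorb them into the subscript $k$. For a linear layer, $(g^-_{k\ell},g^+_{k\ell})$ are the two coordinates of the MAP estimate, that is, of the minimizer over $(z,z')$ of
$$
\nu|z'-\mathbf W_\ell z-b_\ell|^2+\gamma^+|z-r^+|^2+\gamma^-|z'-r^-|^2.\tag{4}
$$
Here $|\cdot|$ is the Euclidean norm and $\nu$ is the noise precision. The parameters $\gamma^\pm$ may change from pass to pass. For the other layers, the estimation functions are arbitrary componentwise Lipschitz functions.

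## III. Haar Matrices from Gaussian Vectors

Throughout, $L$ is fixed and each $N_\ell/N$ tends to a positive constant as $N\to\infty$. For $x,x'\in\mathbb R^n$ we use the *normalized* inner product and norm
$$
\langle x,x'\rangle=x^{\mathsf T}x'/n,\qquad \|x\|^2=\langle x,x\rangle .
$$
We write $x\approx x'$ if $\|x-x'\|\to0$ almost surely.

Our first result says that independent Gaussian answers to adaptive queries can be realized by Haar matrices, provided the answers preserve inner products.

**Theorem 1.** *For $t=1,\dots,T$, fix a constant $\sigma_t\ge0$, an index $\ell(t)\in\{0,\dots,L-1\}$, and a direction, forward or reverse. For each $N$, let $\eta_t\in\mathbb R^{N_{\ell(t)}}$ be independent standard Gaussian vectors. Let $u_t\in\mathbb R^{N_{\ell(t)}}$ be a measurable function of $\eta_1,\dots,\eta_{t-1}$. Put*
$$
(x_t,y_t)=\begin{cases}(u_t,\ \sigma_t\eta_t)& t\text{ forward},\\ (\sigma_t\eta_t,\ u_t)& t\text{ reverse}.\end{cases}
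$$
*Suppose that, whenever $\ell(s)=\ell(t)$,*
$$
\langle x_s,x_t\rangle-\langle y_s,y_t\rangle\to0\quad\text{almost surely}.\tag{5}
$$
*Then, using independent auxiliary randomness, one can construct for each $N$ independent Haar orthogonal matrices $\mathbf V_0,\dots,\mathbf V_{L-1}$ such that $\mathbf V_{\ell(t)}x_t\approx y_t$ for all $t$.*

*Proof.* See Appendix A. ∎

## IV. State Evolution in the Large System Limit

We use the model of [1], [2]. For odd $\ell$, the weights have the singular value decomposition $\mathbf W_\ell=\mathbf V_\ell\mathbf\Sigma_\ell\mathbf V_{\ell-1}$. The matrices $\mathbf V_0,\dots,\mathbf V_{L-1}$ are independent and Haar, and their dependence across different $N$ is arbitrary. The zero-padded vector $s_\ell$ of singular values has entries in $[0,S_{\max}]$.

The remaining data are
$$
w_0=z^0_0,\qquad w_\ell=\xi_\ell\quad(\ell\ge2\text{ even}),\qquad w_\ell=(s_\ell,\bar b_\ell,\bar\xi_\ell)\quad(\ell\text{ odd}),
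$$
where $b_\ell=\mathbf V_\ell\bar b_\ell$ and $\xi_\ell=\mathbf V_\ell\bar\xi_\ell$ for odd $\ell$. Further columns may be appended to $w_\ell$. The data are deterministic; random data independent of the matrices are covered by fixing their values. The rows of $w_\ell$ converge empirically, with second moments, to a random vector $W_\ell$. Appendix B recalls this notion, and Appendix C gives the conventions for layers of unequal width.

Each $x\in\mathbb R^{N_\ell}$ has a *$q$-form* and a *$p$-form*. These are $(x,\mathbf V_\ell x)$ for even $\ell$ and $(\mathbf V_\ell^{\mathsf T}x,x)$ for odd $\ell$. Let
$$
(q^0_\ell,p^0_\ell),\qquad (q^\pm_{k\ell},p^\pm_{k\ell}),\qquad (\hat q^\pm_{k\ell},\hat p^\pm_{k\ell})
$$
be the forms of $z^0_\ell$, of $r^\pm_{k\ell}-z^0_\ell$, and of $\hat z^\pm_{k\ell}$. Set $q^0_L=y$ and $q^-_{kL}=0$, and let vectors with layer index $-1$ be zero. Then (1), (2) and (3) become
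$$
q^0_\ell=f_\ell(p^0_{\ell-1},w_\ell),\qquad p^0_\ell=\mathbf V_\ell q^0_\ell,\tag{6}
$$
$$
\begin{gathered}
\hat q^+_{k\ell}=h^+_{k\ell}(p^0_{\ell-1}+p^+_{k,\ell-1},\ q^0_\ell+q^-_{k\ell},\ w_\ell),\\
q^+_{k\ell}=\frac{\hat q^+_{k\ell}-q^0_\ell-\alpha^+_{k\ell}q^-_{k\ell}}{1-\alpha^+_{k\ell}},\qquad p^+_{k\ell}=\mathbf V_\ell q^+_{k\ell},
\end{gathered}\tag{7}
$$
$$
\begin{gathered}
\hat p^-_{k\ell}=h^-_{k,\ell+1}(p^0_\ell+p^+_{k\ell},\ q^0_{\ell+1}+q^-_{k+1,\ell+1},\ w_{\ell+1}),\\
p^-_{k+1,\ell}=\frac{\hat p^-_{k\ell}-p^0_\ell-\alpha^-_{k\ell}p^+_{k\ell}}{1-\alpha^-_{k\ell}},\qquad q^-_{k+1,\ell}=\mathbf V_\ell^{\mathsf T}p^-_{k+1,\ell}.
\end{gathered}\tag{8}
$$
The functions $f_\ell$ and $h^\pm_{k\ell}$ act componentwise and are listed in Appendix C. The coefficients $\alpha^+$ and $\alpha^-$ are the averages of $\partial_2h^+$ and $\partial_1h^-$ over the components. We allow two initializations: $q^-_{0\ell}=-q^0_\ell$, which means $r^-_{0\ell}=0$, or $q^-_{0\ell}$ equal to a column of $w_\ell$.

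The SE runs (6)–(8) on scalar random variables, written in capitals. It replaces $w_\ell$ by $W_\ell$, and each $\alpha^\pm_{k\ell}$ by the expected derivative $\bar\alpha^\pm_{k\ell}$. The multiplications are replaced by two rules.

*Forward rule.* The family $\mathcal P_\ell=(P^0_\ell,P^+_{0\ell},P^+_{1\ell},\dots)$ is centered Gaussian, with the same second-moment matrix as $(Q^0_\ell,Q^+_{0\ell},Q^+_{1\ell},\dots)$.

*Reverse rule.* For $k\ge1$, with $0/0=0$, put
$$
\beta_{k\ell}=\frac{\mathbb E[P^0_\ell P^-_{k\ell}]}{\mathbb E(P^0_\ell)^2},\qquad
C_{k\ell}=P^-_{k\ell}-\beta_{k\ell}P^0_\ell,\qquad
Q^-_{k\ell}=\beta_{k\ell}Q^0_\ell+D_{k\ell}.\tag{9}
$$
The family $\mathcal D_\ell=(D_{1\ell},D_{2\ell},\dots)$ is centered Gaussian, with the same second-moment matrix as $(C_{1\ell},C_{2\ell},\dots)$.

All the families $\mathcal P_\ell$, $\mathcal D_\ell$ and the vectors $W_\ell$ are mutually independent.

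**Assumption 1.** Each $\phi_\ell$ is continuous. There are constants $c,m$ such that $|\phi_\ell(z,\xi_{\ell,n})|\le c(1+|z|^m+|w_{\ell,n}|)$ for all $z$, $n$ and $N$.

This holds for every Lipschitz activation. It also holds for the order-two pseudo-Lipschitz activations of [1] when the noise converges with fourth moments: append the column $\xi_\ell^2$ to $w_\ell$.

**Assumption 2.** Each $\bar\alpha^\pm_{k\ell}$ differs from $1$. The derivative that defines it is, with probability one, continuous at its SE arguments.

The continuity condition is of the kind used in [8]. It is automatic for linear layers.

**Theorem 2.** *Under these assumptions, fix a number of iterations. Almost surely, $\alpha^\pm_{k\ell}\to\bar\alpha^\pm_{k\ell}$, and for each $\ell=0,\dots,L$ the rows of*
$$
\big(w_\ell,\ p^0_{\ell-1},\ p^\pm_{k,\ell-1},\ \hat p^-_{k,\ell-1},\ q^0_\ell,\ q^\pm_{k\ell},\ \hat q^+_{k\ell}\big)
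$$
*converge empirically, jointly over all the iterations $k$, to*
$$
\big(W_\ell,\ P^0_{\ell-1},\ P^\pm_{k,\ell-1},\ \hat P^-_{k,\ell-1},\ Q^0_\ell,\ Q^\pm_{k\ell},\ \hat Q^+_{k\ell}\big).
$$
*Vectors that do not occur in (6)–(8) are omitted. If the algorithm uses the constants $\bar\alpha^\pm_{k\ell}$ in place of $\alpha^\pm_{k\ell}$, the continuity condition in Assumption 2 is not needed.*

*Proof.* See Appendix D. ∎

In particular, the mean squared error in every layer satisfies
$$
\|z^0_\ell-\hat z^+_{k\ell}\|^2\to\mathbb E(Q^0_\ell-\hat Q^+_{k\ell})^2\quad\text{almost surely}.
$$

To compare with [1], let the initial errors be columns whose limits are centered Gaussians independent of the other data. If all $\beta_{k\ell}$ vanish, our SE is that of [1]. Then $P^0_{\ell-1}$, $P^+_{i,\ell-1}$ and $Q^-_{j\ell}$ are jointly Gaussian, centered, and independent of the network data of layer $\ell$, with
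$$
\operatorname{Cov}(P^0_{\ell-1},P^+_{i,\ell-1})=\mathbf K^+_{i,\ell-1},\qquad
\mathbb E(Q^-_{j\ell})^2=\tau^-_{j\ell},\qquad
\mathbb E[P^0_{\ell-1}Q^-_{j\ell}]=\mathbb E[P^+_{i,\ell-1}Q^-_{j\ell}]=0 .
$$
Here $\mathbf K^+_{i\ell}$ is the second-moment matrix of $(Q^0_\ell,Q^+_{i\ell})$, and $\tau^-_{j\ell}=\mathbb E(P^-_{j\ell})^2$ for $j\ge1$. This is the conclusion of [1, Theorems 2 and 3].

Conversely, that conclusion gives $0=\mathbb E[Q^0_\ell Q^-_{k\ell}]=\beta_{k\ell}\mathbb E(P^0_\ell)^2$, and hence $\beta_{k\ell}=0$. So, under our regularity assumptions, Theorem 2 yields the published conclusion in every case in which it is true.

## V. Examples

The following examples satisfy the printed hypotheses of [1] and violate its conclusion. They account for our changes to the statement and are not used in the proof. Unless stated otherwise, all widths are $N$, all singular values are $1$, the biases are zero, $\|z^0_0\|\to1$, $\gamma^\pm>0$ and $g^+_{k0}(0,r)=r/2$.

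*The signal term.* Let $L=2$, $y=z^0_1$ and $g^-_{k2}(r,y)=(r+cy)/2$, with $c\ne0,1$. This is a MAP estimator for a Gaussian likelihood with the wrong gain. For any initialization, (3) gives $r^-_{k+1,1}=cy$. Therefore
$$
q^-_{k+1,1}=(c-1)q^0_1=(c-1)(p^0_0+\bar\xi_1),\qquad \langle p^0_0,q^-_{k+1,1}\rangle\to c-1 .
$$
The limit asserted in [1] is zero. In (9), $\beta_{k+1,1}=c-1$. Likewise, zero initial messages give $q^-_{0\ell}=-q^0_\ell$, which is why the comparison above uses Gaussian initial errors.

*Continuity of the derivative.* Let $L=4$, take zero initial messages, and use the Lipschitz function
$$
g^+_{02}(u,v)=1+\frac v4+\frac{u^2v}{4(u^2+v^2)},\qquad g^+_{02}(0,0)=1.
$$
Let $\bar b_1=0$ for even $N$ and $\bar b_1=N^{-1}(1,\dots,1)$ for odd $N$. By (2) and (10) below, $r^+_{00}=0$ and $r^+_{01}=b_1$. Now $\partial_2g^+_{02}(u,0)$ equals $1/4$ at $u=0$ and $1/2$ elsewhere. So, almost surely, the entries of $r^+_{02}$ equal $4/3$ for even $N$ and $2$ for odd $N$. There is no limit.

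*Moments.* The activation $\phi(z,\xi)=\xi^2$ is pseudo-Lipschitz of order two. If the limiting noise has an infinite fourth moment, its output cannot converge with second moments.

Similarly, $S_{\max}$ must bound the singular values and not only their limit. Take one singular value with $s_{1,1}^2=N/\sqrt{\log N}$, and matrices independent across $N$. The events $(p^0_{0,1})^2>\sqrt{\log N}$ have probability $N^{-o(1)}$, so they occur infinitely often. On them, a single entry carries a nonvanishing part of $\|q^0_1\|^2$, which rules out empirical convergence.

## Conclusions

The state evolution of ML-VAMP follows from three facts. The scalar recursion preserves inner products. Gaussian answers that preserve inner products can be realized by Haar matrices. Finally, the algorithm is stable under small perturbations. Only the second fact concerns the reuse of random matrices, and reversing time reduces it to a computation with one reflection.

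## Appendix A. Proof of Theorem 1

Almost surely $\|\eta_t\|\to1$. So (5) with $s=t$ gives $\|u_t\|\to\sigma_t$, and all the vectors $x_t,y_t$ have bounded norms.

Start with independent Haar matrices, independent of all the $\eta_t$. We modify them in steps $t=T,T-1,\dots,1$, so that after step $t$:

1. the matrices are independent and Haar, and are jointly independent of $\eta_1,\dots,\eta_{t-1}$;
2. $\mathbf V_{\ell(s)}x_s\approx y_s$ for all $s\ge t$.

Both properties hold initially, with $t=T+1$. For $t=1$ they are the theorem.

Consider step $t$, and write $\mathbf V=\mathbf V_{\ell(t)}$. If $\sigma_t=0$, then $x_t\approx0\approx y_t$ and we change nothing. Otherwise we may assume that $t$ is forward, by transposing $\mathbf V$ and exchanging $x_s$ with $y_s$ whenever $\ell(s)=\ell(t)$. Put
$$
y'=\frac{\|u_t\|}{\|\eta_t\|}\eta_t,\qquad d=\mathbf Vu_t-y',\qquad \mathbf Hv=v-2\frac{\langle d,v\rangle}{\|d\|^2}\,d,
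$$
with $\mathbf H=\mathbf I$ if $d=0$. Replace $\mathbf V$ by $\mathbf H\mathbf V$.

*Property 1.* Fix $\eta_1,\dots,\eta_{t-1}$ and the other matrices. This fixes $u_t$. By property 1 for $t+1$, the matrix $\mathbf V$ and the vector $\eta_t$ remain independent, Haar and Gaussian respectively.

For any fixed orthogonal $\mathbf O$, the substitution $(\mathbf V,\eta_t)\mapsto(\mathbf O\mathbf V,\mathbf O\eta_t)$ preserves their joint law. It sends $d$ to $\mathbf Od$ and $\mathbf H$ to $\mathbf O\mathbf H\mathbf O^{\mathsf T}$, and thus $\mathbf H\mathbf V$ to $\mathbf O\mathbf H\mathbf V$. So the law of $\mathbf H\mathbf V$ is left invariant. It is therefore Haar, whatever values were fixed.

*Property 2.* Since $\mathbf Vu_t$ and $y'$ have equal norms, $\mathbf H\mathbf Vx_t=y'\approx y_t$.

The vector $\eta_t$ is independent of $\mathbf Vu_t$, so $\langle\mathbf Vu_t,\eta_t\rangle$ is $\|u_t\|N_{\ell(t)}^{-1/2}$ times a standard normal variable. It tends to zero almost surely, and hence $\|d\|^2\to2\sigma_t^2>0$.

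Now let $s>t$ with $\ell(s)=\ell(t)$. Using $\mathbf Vx_s\approx y_s$ and (5),
$$
\langle d,\mathbf Vx_s\rangle=\langle x_t,x_s\rangle-\langle y',\mathbf Vx_s\rangle
=\langle x_t,x_s\rangle-\langle y_t,y_s\rangle+o(1)\to0 .
$$
Therefore $\mathbf H\mathbf Vx_s\approx\mathbf Vx_s\approx y_s$. ∎

## Appendix B. Empirical Convergence

Following [5], rows $v_1,\dots,v_n$ *converge empirically* to $X$ if $\mathbb E|X|^2<\infty$ and $n^{-1}\sum_i\psi(v_i)\to\mathbb E\psi(X)$ for every $\psi$ satisfying a bound
$$
|\psi(v)-\psi(v')|\le c|v-v'|(1+|v|+|v'|).
$$
This is the $PL(2)$ convergence of [1]. We use two standard facts.

- Empirical convergence is equivalent to convergence of the empirical law in quadratic Wasserstein distance. It is also equivalent to weak convergence together with uniform integrability of $|v_i|^2$ [16, Definition 6.8 and Theorem 6.9]. In particular, it is preserved when each column $v$ is replaced by a column $v'\approx v$.
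- Weak convergence is preserved by any Borel map that is almost surely continuous at the limit variable [17, Theorem 2.7]. If the map is bounded, its averages converge.

**Lemma 1.** *Let $n/N$ tend to a positive constant. Let deterministic rows $w_1,\dots,w_n$ lie in a fixed closed set $\mathcal W$ and converge empirically to $W$. Let $\zeta_1,\dots,\zeta_n$ be independent copies of a standard Gaussian $G\in\mathbb R^T$, with $G$ independent of $W$. Suppose $F$ is a continuous vector-valued function on $\mathcal W\times\mathbb R^T$ with $|F(w,\zeta)|\le c(1+|w|+|\zeta|^m)$. Then the rows $F(w_i,\zeta_i)$ converge empirically to $F(W,G)$ almost surely.*

*Proof.* Let $\psi$ be bounded and continuous. The mean of $n^{-1}\sum_i\psi(w_i,\zeta_i)$ tends to $\mathbb E\psi(W,G)$, because $w\mapsto\mathbb E\psi(w,G)$ is bounded and continuous. The deviation from the mean vanishes almost surely, by Hoeffding's inequality and Borel–Cantelli. A countable convergence-determining set of such $\psi$ gives almost sure weak convergence of the rows $(w_i,\zeta_i)$, and hence of their images under $F$.

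The average $n^{-1}\sum_i|\zeta_i|^{4m}$ has fourth central moment $O(n^{-2})$, so it is almost surely bounded. Thus $|\zeta_i|^{2m}$ is uniformly integrable. So is $|w_i|^2$, and therefore so is $|F(w_i,\zeta_i)|^2$. ∎

## Appendix C. Details of the Model

*Componentwise functions.* The function $f_0$ returns the column $z^0_0$ of $w_0$. For even $\ell\ge2$, $f_\ell=\phi_\ell$. For all even $\ell$, $h^\pm_{k\ell}=g^\pm_{k\ell}$. A derivative of a Lipschitz function means a fixed bounded Borel function that agrees with the derivative wherever the latter exists.

For odd $\ell$, $f_\ell(p,w)=sp+\bar b+\bar\xi$. The singular value decomposition separates (4) into scalar quadratic problems, whose solutions are
$$
h^-(u,v,w)=u+\frac{\gamma^-s\,(v-su-\bar b)}{\Delta},\qquad
h^+(u,v,w)=v-\frac{\gamma^+(v-su-\bar b)}{\Delta},\tag{10}
$$
where $\Delta=\gamma^++\gamma^-s^2+\gamma^+\gamma^-/\nu$. We allow any parameters for which $\Delta$ has no zero on $[0,S_{\max}]$, such as $\gamma^+>0$ and $\gamma^-\ge0$.

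In every layer, then, $h^\pm$ is continuous, has linear growth, and is Lipschitz in $(u,v)$ uniformly in $w$. Orthogonal changes of coordinates preserve the traces that define $\alpha^\pm$.

*Unequal widths.* A linear layer has two index ranges, $n\le N_{\ell-1}$ and $n\le N_\ell$, which the notation of [1] does not distinguish. Pad $w_\ell$ with zero rows to length $M=\max_jN_j$. Beyond the shorter range, $s=0$. There $f_\ell$ and $h^+$ ignore their first argument, and $h^-=u$. So entries missing from the arguments in (6)–(8) may be filled in arbitrarily.

Convergence of $w_\ell$ is understood over each of the two ranges. If $N_{\ell-1}\ge N_\ell$, this follows from convergence over $n\le N_\ell$. Otherwise, $n\le N_{\ell-1}$ is the range on which the joint rows of [1, Theorem 3] exist, and that statement also requires $w_\ell$ to converge there.

The two limit laws can differ. Each SE expectation uses the range of the average it represents. Thus $\bar\alpha^\pm_{k\ell}$, $\beta_{k\ell}$ and the second moments of variables with subscript $\ell$ all use $n\le N_\ell$. Theorem 2 holds over either range, for the vectors defined on that range.

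## Appendix D. Proof of Theorem 2

### A. Inner Products in the State Evolution

**Lemma 2.** *Fix $\ell$. If $(A,B)$ and $(A',B')$ are linear combinations of the pairs*
$$
(Q^0_\ell,P^0_\ell),\qquad (Q^+_{k\ell},P^+_{k\ell})\quad(k\ge0),\qquad (D_{j\ell},C_{j\ell})\quad(j\ge1),\tag{11}
$$
*then $\mathbb E[AA']=\mathbb E[BB']$.*

*Proof.* By bilinearity it suffices to consider the listed pairs. We drop the subscript $\ell$. For two pairs of the first two kinds, the claim is the forward rule. For two pairs of the third kind, it is the reverse rule. Also $\mathbb E[Q^0D_j]=0$ by independence, and $\mathbb E[P^0C_j]=0$ by (9). It remains to show that
$$
\mathbb E[Q^+_kD_j]=0=\mathbb E[P^+_kC_j].
$$

Let $Y$ be a centered Gaussian independent of $(R,O)$. Let $h$ be Lipschitz in its first argument, uniformly in the second, with $R$ and $h(R,O)$ square integrable. For a constant $c$, put $\bar\alpha=\mathbb E\,\partial_1h(cY+R,O)$. Then
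$$
\mathbb E\Big[Y\big(h(cY+R,O)-\bar\alpha\,(cY+R)\big)\Big]=0,\tag{12}
$$
since integration by parts in $Y$ shows that both terms equal $\bar\alpha c\,\mathbb EY^2$.

*Forward pass.* By (7),
$$
(1-\bar\alpha^+_k)(Q^0+Q^+_k)=\hat Q^+_k-\bar\alpha^+_k(Q^0+Q^-_k).
$$
Take $Y=D_j$. Regressing $D_k$ on $Y$ gives $Q^0+Q^-_k=cY+R$, with $Y$ independent of $(R,W_\ell,\mathcal P_{\ell-1})$. For $k=0$ this holds with $c=0$. Apply (12) to $h^+$ as a function of its second argument. It gives $\mathbb E[D_j(Q^0+Q^+_k)]=0$, and so $\mathbb E[D_jQ^+_k]=0$.

*Reverse pass.* By (8),
$$
(1-\bar\alpha^-_{j-1})(P^0+P^-_j)=h^-(P^0+P^+_{j-1},O)-\bar\alpha^-_{j-1}(P^0+P^+_{j-1}),
$$
where $O$ is a function of $P^0$, $W_{\ell+1}$ and $\mathcal D_{\ell+1}$. (The last is absent if $\ell=L-1$.) By regression within the Gaussian family $\mathcal P_\ell$, write
$$
P^+_k=aP^0+Y,\qquad P^0+P^+_{j-1}=cY+R,
$$
with $Y$ uncorrelated with $P^0$ and $R$. Then $Y$ is independent of $(P^0,R)$, and hence of $(R,O)$. By (12), $\mathbb E[Y(P^0+P^-_j)]=0$, so $\mathbb E[YC_j]=0$. Together with $\mathbb E[P^0C_j]=0$, this gives $\mathbb E[P^+_kC_j]=0$. ∎

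### B. Construction of the Matrices

Number the multiplications in (6)–(8) as $t=1,\dots,T$, in the order they are performed. Let $\ell(t)$ be the index of the matrix used. Attach to step $t$ an SE input and output $(X_t,Y_t)$. For a multiplication by $\mathbf V_\ell$, a forward step, this is $(Q^0_\ell,P^0_\ell)$ or $(Q^+_{k\ell},P^+_{k\ell})$. For a multiplication by $\mathbf V_\ell^{\mathsf T}$, a reverse step, it is $(C_{k\ell},D_{k\ell})$.

Write $s\prec t$ if $s<t$ and the two steps have the same matrix and direction. Let $G_1,\dots,G_T$ be independent standard normal variables, independent of the $W_\ell$. By orthogonal projection in $L^2$, choose constants $c_{ts}$ so that
$$
U_t=X_t-\sum_{s\prec t}c_{ts}X_s\tag{13}
$$
is orthogonal to every $X_s$ with $s\prec t$. If the choice is not unique, any choice will do. Set
$$
Y_t=\sum_{s\prec t}c_{ts}Y_s+\sigma_tG_t,\qquad \sigma_t^2=\mathbb EU_t^2.\tag{14}
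$$
By induction, each family of outputs has the same second moments as its inputs. Different families use different $G_t$, so they are independent. Thus (14) realizes the SE.

Each SE variable $X$ is now given by a formula $F(W_\ell,G_1,\dots,G_T)$ involving the data of a single layer. By Assumption 1 and Appendix C, these formulas satisfy the hypotheses of Lemma 1.

Draw independent standard Gaussian vectors $\eta_1,\dots,\eta_T\in\mathbb R^M$. Define the *ideal vector* $[X]$ by applying the formula for $X$ row by row:
$$
[X]_n=F(w_{\ell,n},\eta_{1,n},\dots,\eta_{T,n}).
$$
Vectors are cut to the length at which they are used. By Appendix C, entries of $\eta_s$ beyond $N_{\ell(s)}$ do not affect the input of any multiplication.

We apply Theorem 1 with $u_t=[U_t]$, which depends only on $\eta_1,\dots,\eta_{t-1}$. By (13) and (14), each $(x_t,y_t)$ has the form $([A_t],[B_t])$, where $(A_t,B_t)$ is a linear combination of the pairs (11). For $\ell(s)=\ell(t)$, Lemmas 1 and 2 give
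$$
\langle x_s,x_t\rangle-\langle y_s,y_t\rangle\to\mathbb E[A_sA_t]-\mathbb E[B_sB_t]=0,
$$
which is (5). We obtain independent Haar matrices for which multiplication $t$ sends $[U_t]$ to a vector $\approx\sigma_t\eta_t$. We carry out this construction independently for each $N$.

By (13), (14) and induction on $t$, multiplication $t$ sends $[X_t]$ to a vector $\approx[Y_t]$. Adding back the signal term in (9), we conclude that
$$
\mathbf V_\ell[Q^0_\ell]\approx[P^0_\ell],\qquad
\mathbf V_\ell[Q^+_{k\ell}]\approx[P^+_{k\ell}],\qquad
\mathbf V_\ell^{\mathsf T}[P^-_{k+1,\ell}]\approx[Q^-_{k+1,\ell}].\tag{15}
$$

### C. Stability

Run the actual recursion (6)–(8) with these matrices. We show, one operation at a time, that each vector $x$ satisfies $x\approx[X]$ and that each $\alpha$ tends to its $\bar\alpha$. Missing entries of an argument are filled in from its ideal vector. There are four kinds of operation.

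*Multiplications.* If $p=\mathbf Vq$ and $q\approx[Q]$, then (15) gives
$$
\|p-[P]\|\le\|q-[Q]\|+\|\mathbf V[Q]-[P]\|\to0 .
$$
The same argument applies to $\mathbf V^{\mathsf T}$.

*Lipschitz maps.* The actual and ideal vectors use the same data $w_\ell$. So $\approx$ is preserved by $h^\pm$, by the initialization, and by $f_\ell$ when $\ell=0$, $\ell$ is odd, or $\phi_\ell$ is Lipschitz.

*Coefficients.* The arguments of $h^\pm$ are $\approx$ their ideal vectors, so by Lemma 1 they converge empirically to the SE arguments. The derivative is bounded and almost surely continuous there. Hence $\alpha\to\bar\alpha$. This is the only use of that continuity. Since $\bar\alpha\ne1$ and all norms are bounded, the quotients in (7) and (8) preserve $\approx$.

*Non-Lipschitz activations.* Write $p=p^0_{\ell-1}$ and $\tilde p=[P^0_{\ell-1}]$, and suppose $p\approx\tilde p$. The rows of $(w_\ell,p,\tilde p)$ converge to $(W_\ell,P^0_{\ell-1},P^0_{\ell-1})$. By continuity, the empirical law of $\phi_\ell(p,\xi_\ell)-\phi_\ell(\tilde p,\xi_\ell)$ converges weakly to the point mass at zero.

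It remains to check that its squared entries are uniformly integrable. The vector $q^0_{\ell-1}$ is independent of $\mathbf V_{\ell-1}$. So $p=\|q^0_{\ell-1}\|\,\theta$, where $\theta$ has the law of $\eta/\|\eta\|$ for a standard Gaussian $\eta$. As in Lemma 1, every empirical moment of $p$, and of the Gaussian vector $\tilde p$, is therefore almost surely bounded. Assumption 1 now gives the uniform integrability, so $q^0_\ell\approx[Q^0_\ell]$.

This completes the induction. By Lemma 1, the ideal vectors of each layer converge jointly to their SE variables. Hence so do the actual vectors.

### D. Almost Sure Convergence

We have proved the theorem for matrices that are independent across $N$. Let $\delta_N$ be the sum of the finitely many Wasserstein distances and differences $|\alpha-\bar\alpha|$ that the theorem asserts tend to zero. It is a function of the matrices at size $N$ alone.

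In our construction the $\delta_N$ are independent and tend to zero almost surely. The second Borel–Cantelli lemma then forces
$$
\sum_N\mathbb P(\delta_N>\epsilon)<\infty\quad\text{for every }\epsilon>0 .
$$
These probabilities depend only on the law of the matrices at each $N$. By the first Borel–Cantelli lemma, $\delta_N\to0$ almost surely under any dependence across $N$. ∎
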